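# Certifying Cost Maps under Independent Labels: Constant-Factor Acquisition and the Slack It Needs

Claude

*Autonomous unpublished manuscript*

## Abstract

A cost map names one model for every deployment cost cap. A completion certificate proves, from part of the gold labels, that each choice is within $\epsilon$ correct items of the best feasible model. Existing guarantees for maps concern a prescribed map with all labels already known. We study online acquisition when the map is free. There are $M$ models and $N$ equally weighted items, whose labels are independent with known distributions. Write $\Lambda=\ln(2MN)$.

Suppose that no label value has probability above $1-\tau$. For every $\gamma\in(0,1]$, we give a polynomial-time policy that certifies the whole map at tolerance $(1+\gamma)\epsilon+O(\Lambda/\gamma)$. Its expected label count is $O(\gamma^{-2}\tau^{-1})$ times the expected size of the smallest hindsight $\epsilon$-certificate over all maps. This factor is independent of the numbers of models, items and caps. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no constant factor is achievable without the noise assumption, or with slack $\epsilon^{1-\delta}$ for a fixed $\delta>0$.

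For a single cap, no noise assumption is needed, and slack $O(\sqrt{\epsilon\Lambda}+\Lambda)$ gives a constant factor over the optimal adaptive policy. Under the randomized Almost-Exponential Time Hypothesis, slack $(\sqrt{\epsilon\Lambda}+\Lambda)/\Lambda^\delta$ does not permit even a factor $2^{\Lambda^{1-\delta}}$, for any prescribed tolerance $\epsilon\le 2^{\Lambda^{1-\delta}}$.

## 1 Introduction

An evaluator with cached predictions often needs a recommended model for every inference budget. Each gold label scores all models, so the recommendations can share evidence. The evaluator would like to buy few labels and still prove that no recommendation is far from the best feasible one.

Anonymous (2026) formalized this goal through completion certificates for *cost maps*. They showed that the smallest certificate for a fixed map is an integer cover, and that minimizing it is NP-hard. Greedy covering approximates it within a logarithmic factor once all labels are known. Their online rules address a single exact winner and are assessed empirically.

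Two questions remain between that formulation and a labeling procedure. The first is which labels to buy when their values are unknown. The second is which map to certify, since a tolerance can admit many outputs at each cap. On their JudgeTuning workload at two percentage points, even the hindsight optimum over maps is only located between 1,078 and 2,029 labels. The maps are exponentially numerous, and each has its own covering constraints.

We give one policy for both questions. Its starting point is that nested caps limit how much the outputs of a certified map can disagree. With a little extra tolerance, which we call *slack*, the choice among maps reduces to a single covering program. We raise the price of unlikely labels in that program and solve it on simulated completions. The policy buys the items that these solutions use heavily and finishes with a random batch.

Our contributions, for unit item weights, are:

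- **Whole maps at constant overhead.** Assume known independent label distributions in which no value has probability above $1-\tau$. With slack $\gamma\epsilon+O(\Lambda/\gamma)$, our policy uses $O(\gamma^{-2}\tau^{-1})$ times the expected hindsight optimum over all maps (Theorem 7).
- **A smaller slack for one cap.** For arbitrary known independent distributions, slack $31(\sqrt{\epsilon\Lambda}+\Lambda)$ gives a factor 63 over the best adaptive policy (Theorem 8).
- **Limits for maps.** With known labels, a factor $2^{\Lambda^{1-\delta}}$ is NP-hard even with polynomial slack. With noisy labels and slack $\epsilon^{1-\delta}$, that factor is impossible unless $\mathrm{NP}\subseteq\mathrm{BPP}$ (Theorem 9).
- **A limit for one cap.** Under randomized Almost-ETH, the slack in Theorem 8 is optimal up to $\Lambda^\delta$ for tolerances at most $2^{\Lambda^{1-\delta}}$, even with uniform labels (Theorem 10).

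Here $\delta\in(0,1)$ is any constant. The label distributions affect only the cost of our policies. Their certificates are valid for every label vector.

## 2 Related Work

**Certified model selection.** Model Selector and SELECT-LLM choose informative labels within a preset budget (Okanovic et al., 2025; Durmazkeser et al., 2026). Kuboyama (2026) bounds the hindsight certificate for one decision within $M-1$ labels, including with a tolerance. That paper and Sui & Tang (2026) exhibit gaps between hindsight and online costs. We use the pairwise bounds and the cost-map formulation of Anonymous (2026). We know of no earlier approximation guarantee, online or offline, for certificates that may choose their map.

**Stochastic selection and covering.** Megow & Schlöter (2023) find a minimum-value set among $m$ overlapping sets with competitive ratio $O(\tau^{-1}\log^2m)$. Their $\tau$ is a related balance parameter, and they need neither slack nor knowledge of the distributions. Al-Thani & Nagarajan (2025) obtain constant factors for approximate minimizers among independent values, so their candidates share no labels. Deshpande et al. (2014) obtain logarithmic factors for simultaneous threshold evaluation and ranking. Goemans & Vondrák (2006) study stochastic covering with fixed demands. Our candidates overlap, our demands are unknown, and each cap has several valid outputs.

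**Algorithmic ingredients.** Charging unhelpful outcomes to helpful ones appears in Kaplan et al. (2005) and Allen et al. (2013). Bampis et al. (2021) query items that are likely to be needed in hindsight. Buying large fractional coordinates and rounding the rest is standard in covering (Kolliopoulos & Young, 2005). Relaxing adaptive policies through mean outcomes follows Dean et al. (2008).

**Hardness.** Allen et al. (2013) prove logarithmic inapproximability for evaluating monotone DNF formulas, which is close to our single-cap problem at zero tolerance. Our map reduction starts from Dinur & Safra (2004). Our single-cap reduction uses birthday repetition (Aaronson et al., 2014). It builds on the entropy and counting arguments for dense subgraphs of Braverman et al. (2017) and Manurangsi (2026).

## 3 Problem Setting

This section defines certificates and two benchmarks for their cost. Section 4 turns the benchmarks into a linear program, and Section 5 uses that program to select queries.

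### 3.1 Cached Predictions and Cost Maps

There are $M\ge2$ candidates and $N$ items. Candidate $a$ predicts $p_{ia}$ in a finite alphabet and has score $S_a=\sum_i\mathbb I[p_{ia}=y_i]$. Cost caps define distinct nonempty regions $\mathcal A_1\subset\dots\subset\mathcal A_R$, the last of which contains every candidate. A map $g$ selects $g(r)\in\mathcal A_r$.

Let $D_{ab}$ count the disagreements of $a$ and $b$, and let $D=\max_{a,b}D_{ab}$. Given an observed set $O$, let $d_{ab}$ be the observed lead of $a$ over $b$, and let $r_{ab}$ count their unread disagreements. The largest value of $S_b-S_a$ over all completions of the unread labels is

$$U_O(b,a)=r_{ab}-d_{ab}=D_{ab}-\sum_{i\in O}C_{ab,i},\tag{1}$$

where

$$C_{ab,i}=\mathbb I[p_{ia}\ne p_{ib}]\bigl(1+\mathbb I[p_{ia}=y_i]-\mathbb I[p_{ib}=y_i]\bigr)\in\{0,1,2\}.$$

Giving every unread item the label predicted by $b$ attains this value (Anonymous, 2026).

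### 3.2 Benchmarks and Slack

Labels are independent, with known rational probabilities. Completions range over the whole alphabet regardless of these probabilities. The benchmark tolerance $\epsilon\ge0$ is an integer number of items.

**Definition 1 (Certificates and safe policies).** A set $O$ is an *$\epsilon$-certificate* if some map $g$ satisfies $U_O(b,g(r))\le\epsilon$ for all $r$ and $b\in\mathcal A_r$. Let $H_\epsilon(y)$ be the minimum size of such a set. A possibly randomized policy is *$\epsilon$-safe* if it always stops with an $\epsilon$-certificate and its map. Let $\mathrm{OPT}_\epsilon$ be the least expected label count of an $\epsilon$-safe policy.

The hindsight benchmark is the stronger one, since $\mathbb EH_\epsilon(y)\le\mathrm{OPT}_\epsilon$. A policy has slack $w$ if it is $(\epsilon+w)$-safe and its cost is compared with a benchmark at tolerance $\epsilon$. We write

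$$\Lambda=\ln(2MN),\qquad \sigma(t)=\sqrt{t\Lambda}+\Lambda.$$

**Lemma 2 (Pairwise bounds).** *(i) $U_O(b,a)$ is nonincreasing in $O$ and satisfies $U_O(c,a)\le U_O(c,b)+U_O(b,a)$. It equals $S_b-S_a$ when $r_{ab}=0$.*

*(ii) If $U_O(b,a)\le\epsilon$, then $r_{ab}\le d_{ab}+\epsilon\le|O|+\epsilon$. Consequently, $D\le4H_\epsilon(y)+2\epsilon$ for every $y$.*

## 4 One Covering Program for All Maps

We replace comparisons against an unknown map by comparisons against one reference candidate. Appendix A proves Lemmas 2–4.

### 4.1 From Maps to an Envelope

Fix any $\rho\in\mathcal A_1$ and define

$$s_b=S_b-S_\rho,\qquad u_b(O)=U_O(b,\rho),\qquad C_{bi}=C_{\rho b,i},\qquad V_r=\max_{a\in\mathcal A_r}s_a.$$

Let $r(b)$ be the first region containing $b$. Call $O$ a *$t$-envelope* if $u_b(O)\le V_{r(b)}+t$ for every $b$. This condition mentions no output map.

**Lemma 3 (Certificates give envelopes).** *For every $y$ and integer $w\ge1$, there is an $(\epsilon+w)$-envelope of size at most $2H_\epsilon(y)+\epsilon(1+D/w)$.*

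The proof keeps one output per score interval of width $w$. Each kept output is certified against the preceding one. Their observed leads therefore telescope and bound their total unread disagreement.

### 4.2 Repricing Unlikely Labels

A hindsight solution can pick out rare helpful labels that an online policy would have to search for. We charge for that search. Let $\ell_i$ be a most likely label of item $i$, and put $q_i=\Pr[y_i\ne\ell_i]$. Set $c_i=1$ if $y_i=\ell_i$, and $c_i=1/q_i$ otherwise. If $q_i=0$, set $c_i=1$ for every label. Thus $\mathbb Ec_i\le2$.

For a complete label vector $y$, define

$$\mathrm{LP}_t(y)=\min_{x\in[0,1]^N}\Bigl\{\sum_ic_ix_i:\ D_{\rho b}-\sum_iC_{bi}x_i\le V_{r(b)}+t\ \text{ for all }b\Bigr\}.\tag{2}$$

The indicator of any $t$-envelope is feasible, including the all-ones vector. Let $x(y)$ be the lexicographically first optimum.

**Lemma 4 (Online benchmark).** *If $R=1$, then $\mathbb E\,\mathrm{LP}_\epsilon(y)\le4\,\mathrm{OPT}_\epsilon+2\epsilon$.*

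## 5 Acquisition by Repriced Covering

A policy cannot solve (2) on the true labels. It can, however, estimate how much that solution spends on each unread item. Appendix B proves the results of this section.

### 5.1 REPRICE

At history $O$, give each unread item the score

$$z_i=\mathbb E[c_ix_i(y)\mid y_O]=(1-q_i)\,\mathbb E[x_i\mid y_O,y_i=\ell_i]+\mathbb E[x_i\mid y_O,y_i\ne\ell_i].$$

The last term is omitted if $q_i=0$. Both expectations on the right concern variables in $[0,1]$. Polynomially many simulated completions therefore give estimates satisfying

$$z_i\le\hat z_i\le z_i+\frac1{100N}\tag{3}$$

throughout a run, with probability at least $1-1/N$. For the analysis, we clip every estimate into this interval. The clipped and implemented policies differ with probability at most $1/N$, so their expected costs differ by at most one. Lemmas 5 and 6 concern the clipped policy.

**Algorithm 1: REPRICE at level $t$, with a target tolerance**

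1. While some unread item has $\hat z_i>1/8$, query one such item and update the estimates.
2. At the resulting history $O$, compute $\mu_a=\mathbb E[s_a\mid y_O]$. For each region, record $F_r=\max_{a\in\mathcal A_r}\mu_a$ and a maximizer $a_r$.
3. Query each unread item independently with probability $8\hat z_i$.
4. Form a map from $\rho$ and the $a_r$, as specified below. Query every unread disagreement between its outputs and $\rho$.
5. Return this map if (1) certifies it at the target tolerance. Otherwise query all remaining items and return a best candidate for each region.

Step 5 makes the policy safe on every label vector.

**Lemma 5 (Query cost).** *Steps 1 and 3 use at most $9\,\mathbb E\,\mathrm{LP}_t(y)+1$ labels in expectation.*

Write $\bar C_{bi}=\mathbb EC_{bi}$. At the end of Step 1, let $m_b=\sum_{i\notin O}\bar C_{bi}=u_b(O)-\mu_b$ be the expected evidence still unread against $b$.

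**Lemma 6 (Locating the frontier).** *Condition on the history at the end of Step 1. Then $m_{a_r}\le2t+28\sigma(t)$ for every $r$. With conditional probability at least $1-1/N$, after Step 3,*

$$u_b\le F_{r(b)}+t+18\sigma(t)\quad\text{for all }b,\qquad s_{a_r}\ge F_r-13\sigma(t)\quad\text{for all }r.$$

Once no item is heavily used, a candidate near the frontier cannot have much unread evidence against it. Its score is then concentrated. This is why posterior means suffice to choose the outputs.

### 5.2 Certifying the Whole Map

Fix an integer $w\ge\sigma(\epsilon)$. If the empty set is an $(\epsilon+w)$-certificate, stop immediately. Otherwise run REPRICE with $t=\epsilon+w$ and target $\epsilon+64w$.

In Step 4, group the regions by the value of $\lfloor F_r/w\rfloor$. Use $\rho$ throughout group zero. Throughout each other group, use $a_r$ for the first region $r$ of that group.

**Theorem 7 (Cost maps).** *Suppose labels are independent with known distributions, and $q_i\ge\tau>0$ for every item. For every integer $w\ge\sigma(\epsilon)$, this policy runs in polynomial time and is $(\epsilon+64w)$-safe. Its expected label count is at most*

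$$\frac{300}{\tau}\Bigl(1+\frac\epsilon w\Bigr)^2\,\mathbb EH_\epsilon(y).$$

For $\gamma\in(0,1]$, the choice $w=\lceil\gamma\epsilon/64+17\Lambda/\gamma\rceil$ is admissible. It gives tolerance $(1+\gamma)\epsilon+O(\Lambda/\gamma)$ and factor $O(\gamma^{-2}\tau^{-1})$. The benchmark sees every label and chooses the cheapest map separately for each label vector.

### 5.3 Certifying One Decision

For $R=1$, first stop if the empty set is an $\epsilon$-certificate. Otherwise compute

$$B^*=\min_a\ \min_{x\in[0,1]^N}\Bigl\{\sum_ix_i:\ \sum_i x_i\,\mathbb EC_{ab,i}\ge\bigl\lfloor D_{ab}-\epsilon-4\sqrt{\epsilon\Lambda}\bigr\rfloor\ \text{ for all }b\Bigr\},\tag{4}$$

where an infeasible program has value $+\infty$.

If $B^*\le2\epsilon$, take an optimal pair $(a,x)$ and query each item independently with probability $x_i$. Then apply Step 5 to $a$. If $B^*>2\epsilon$, run REPRICE with $t=\epsilon$ and output $a_1$ in Step 4. Both branches use the target $\epsilon+31\sigma(\epsilon)$.

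**Theorem 8 (One cap).** *For one region and arbitrary known independent label distributions, this policy runs in polynomial time and is $(\epsilon+31\sigma(\epsilon))$-safe. Its expected label count is at most $63\,\mathrm{OPT}_\epsilon$.*

## 6 Limits of Efficient Certification

The map guarantee uses both label noise and slack proportional to the tolerance. The next theorem shows that noise cannot be dropped and that the slack cannot be reduced by a power of $\epsilon$.

**Theorem 9 (Hardness for maps).** *Fix $\delta\in(0,1)$ and consider binary predictions.*

*(a) Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm that is given all labels always finds an $(MN)^{1/4}$-certificate of size at most $2^{\Lambda^{1-\delta}}H_0(y)$.*

*(b) Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time policy is $(\epsilon+\epsilon^{1-\delta})$-safe and has expected cost at most $2^{\Lambda^{1-\delta}}\mathrm{OPT}_\epsilon$ on all instances. This holds even when labels are independent and equal to one with probability $3/4$.*

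Part (a) separates free outputs from a prescribed map, for which greedy covering has a logarithmic guarantee. Known labels are a special case of independent labels, so it also shows that Theorem 7 needs a noise assumption. Appendix C gives the reduction.

For one cap, we use the randomized form of the Almost-Exponential Time Hypothesis of Manurangsi (2026). **Randomized Almost-ETH** states that, for every constant $\gamma>0$, no bounded-error algorithm decides 3SAT with $m$ clauses in time $O(2^{m^{1-\gamma}})$. We avoid the stronger ETH, which that paper reports as refuted.

**Theorem 10 (Hardness for one cap).** *Assume randomized Almost-ETH and fix $\delta\in(0,1)$. Let $\epsilon=\epsilon(M,N)$ be any polynomial-time computable integer with $0\le\epsilon\le2^{\Lambda^{1-\delta}}$. For one region and uniform binary labels, no polynomial-time policy is $(\epsilon+\sigma(\epsilon)/\Lambda^\delta)$-safe and has expected cost at most $2^{\Lambda^{1-\delta}}\mathrm{OPT}_\epsilon$ on all instances.*

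Appendix D hides a small item set on which many candidates are supported. One of them has an unusually high score by chance, and that score gives a certificate. When no such set exists, a short run examines too few candidates to find one.

## 7 Conclusion

For known independent label distributions with a constant noise floor, slack $\gamma\epsilon+O(\Lambda/\gamma)$ lets an efficient policy certify an entire cost map within a constant factor of the hindsight optimum. One cap needs only slack $O(\sqrt{\epsilon\Lambda}+\Lambda)$ against the online optimum, with no noise floor. Under the stated complexity assumptions, the exponents in these two slack bounds cannot be improved.

**Limitations.** The cost bounds require known, independent label distributions and equal item weights. The constants are not optimized, and the proved slack can exceed practical tolerances on small pools. We report no experiments. The best dependence on $\gamma$ and $\tau$ remains open.

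## A Proofs of the Benchmark Bounds

### A.1 Proof of Lemma 2

The quantity $U_O$ is a maximum over a set of completions that shrinks as $O$ grows. The maximum of a sum is at most the sum of the maxima, which gives the triangle inequality. If $r_{ab}=0$, all completions give the same score difference. This proves (i).

The first claim of (ii) rearranges (1), and it implies $D_{ab}\le2|O|+\epsilon$. In a minimum certificate, the output $g(R)$ is therefore within Hamming distance $2H_\epsilon(y)+\epsilon$ of every candidate. The bound on $D$ follows. ∎

### A.2 Proof of Lemma 3

Let $Q$ be a minimum $\epsilon$-certificate, with map $g$. Group the regions by $\lfloor V_r/w\rfloor$. Since $V_r$ is nondecreasing and lies in $[0,D]$, there are $J\le1+D/w$ groups, each an interval of regions.

Let $r_j$ be the last region of group $j$. Put $b_0=\rho$ and $b_j=g(r_j)$. Nesting gives $b_{j-1}\in\mathcal A_{r_j}$, so Lemma 2 at history $Q$ yields

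$$\sum_{j=1}^Jr_{b_jb_{j-1}}\le\sum_{j=1}^J(d_{b_jb_{j-1}}+\epsilon)=d_{b_J\rho}+J\epsilon\le|Q|+J\epsilon.$$

Add all these unread disagreements to $Q$, obtaining $Q'$ with $|Q'|\le2|Q|+J\epsilon$. Every $b_j$ agrees with $\rho$ outside $Q'$. If $r(b)$ lies in group $j$, then

$$u_b(Q')\le U_{Q'}(b,b_j)+U_{Q'}(b_j,\rho)\le\epsilon+s_{b_j}\le\epsilon+V_{r_j}\le\epsilon+w+V_{r(b)}.\qquad∎$$

### A.3 Proof of Lemma 4

Run an optimal $\epsilon$-safe policy, obtaining a set $Q$ and an output $a$. Then query the remaining disagreements of $a$ and $\rho$. By Lemma 2, the resulting set $Q'$ has size at most $2|Q|+\epsilon$. It also satisfies $u_b(Q')\le\epsilon+s_a\le\epsilon+V_1$ for all $b$, so its indicator is feasible in (2).

The set $Q'$ is produced by a policy. Hence the event $i\in Q'$ depends only on the other labels and the policy's randomness, and is independent of $y_i$. Therefore

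$$\mathbb E\,\mathrm{LP}_\epsilon\le\sum_i\Pr[i\in Q']\,\mathbb Ec_i\le2\,\mathbb E|Q'|\le4\,\mathrm{OPT}_\epsilon+2\epsilon.\qquad∎$$

## B Proofs of the Acquisition Guarantees

Conditional on any history, including the policy's past randomness, unread labels retain their product distribution. We use Bernstein's inequality in the following form. If $X$ is a sum of independent variables in $[0,2]$ with total mean $m$, then

$$\Pr\bigl[\pm(X-m)>2\sqrt{m\Lambda}+2\Lambda\bigr]\le e^{-\Lambda}=\frac1{2MN}\tag{5}$$

for each choice of sign.

### B.1 Proof of Lemma 5

When Step 1 queries item $i$, (3) gives $z_i\ge1/8-1/100>1/9$. This $z_i$ is the conditional expectation of $c_ix_i(y)$, and the function $x(y)$ is fixed throughout the run. Summing over queries gives

$$\mathbb E|O|\le9\,\mathbb E\sum_{i\in O}c_ix_i(y).$$

The expected cost of Step 3 is at most

$$8\,\mathbb E\sum_{i\notin O}z_i+\frac8{100}=8\,\mathbb E\sum_{i\notin O}c_ix_i(y)+\frac8{100}.$$

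Adding the two bounds proves the lemma. ∎

### B.2 Proof of Lemma 6

All expectations are conditional on the history $O$ at the end of Step 1. Write $\sigma=\sigma(t)$ and $v_r=\mathbb E[V_r\mid y_O]$.

**Residual demands.** For every unread item,

$$\mathbb E[C_{bi}x_i\mid y_O]\le4z_i\bar C_{bi}.\tag{6}$$

If $p_{ib}=p_{i\rho}$, both sides vanish. Otherwise there are two cases.

- If $p_{ib}=\ell_i$, then $C_{bi}=0$ on the label $\ell_i$ and $C_{bi}\in\{1,2\}$ elsewhere. Thus $C_{bi}x_i\le2q_ic_ix_i$ almost surely, while $\bar C_{bi}\ge q_i$.
- If $p_{ib}\ne\ell_i$, then $b$ is wrong with probability at least $1/2$, so $\bar C_{bi}\ge1/2$. Also $C_{bi}x_i\le2c_ix_i$.

Both cases give (6).

Feasibility in (2) and $x_i\le1$ imply $\sum_{i\notin O}C_{bi}x_i\ge u_b(O)-V_{r(b)}-t$. Take expectations, apply (6), and use $z_i\le1/8$:

$$u_b(O)-v_{r(b)}-t\ \le\ 4\sum_{i\notin O}z_i\bar C_{bi}\ \le\ \frac{m_b}2.\tag{7}$$

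**Concentration of the frontier.** Fix $r$. For $a\in\mathcal A_r$, put $e_a=v_r-\mu_a\ge0$. Since $v_{r(a)}\le v_r$ and $u_a(O)=\mu_a+m_a$, inequality (7) gives

$$m_a\le2(t+e_a).\tag{8}$$

Using $2\sqrt{2e_a\Lambda}\le e_a/2+4\Lambda$, we obtain

$$2\sqrt{m_a\Lambda}+2\Lambda\le e_a/2+6\sigma.\tag{9}$$

Now $s_a=u_a(O)-\sum_{i\notin O}C_{ai}$, and the sum has mean $m_a$. Put $e=\min_{a\in\mathcal A_r}e_a=v_r-F_r$. By (5), (9) and a union bound,

$$V_r\le v_r-e/2+6\sigma$$

except with probability $1/(2N)$. The right side is nonnegative because $F_r\ge\mu_\rho=0$, while $V_r\le N$ always.

Taking expectations gives $e/2\le6\sigma+1/2$. As $\sigma\ge1$, this yields

$$v_r\le F_r+14\sigma.\tag{10}$$

Substituting in (8) proves $m_{a_r}\le2t+28\sigma$.

Except with probability $1/(2N)$, every candidate satisfies $s_a\ge\mu_a-2\sqrt{m_a\Lambda}-2\Lambda$. On this event, (9) and (10) give $s_{a_r}\ge F_r-13\sigma$ for all $r$.

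**The random batch.** Step 3 lowers $u_b$ by a sum of independent variables in $[0,2]$. By (3) and (7), their total mean $m$ is at least $2(u_b(O)-v_{r(b)}-t)$.

Since $2\sqrt{m\Lambda}\le m/2+2\Lambda$, (5) shows that the decrease is at least $m/2-4\Lambda$, except with probability $1/(2MN)$. Thus, except with probability $1/(2N)$, every $b$ ends with

$$u_b\le v_{r(b)}+t+4\Lambda\le F_{r(b)}+t+18\sigma.$$

A final union bound completes the proof. ∎

### B.3 Proof of Theorem 7

Assume that the initial test fails, since otherwise the policy uses no labels. Put $\lambda=\epsilon/w$ and $\bar H=\mathbb EH_\epsilon(y)$.

Each label lowers a pairwise bound by at most two. Failure of the initial test therefore implies $H_\epsilon(y)>w/2$ for every $y$. By Lemma 2,

$$\epsilon\le2\lambda\bar H,\qquad D\le4(1+\lambda)\bar H,\qquad\bar H\ge1.$$

Also $\sigma(t)\le\sigma(\epsilon)+\sqrt{w\Lambda}\le2w$.

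**Passing the final test.** Suppose the event of Lemma 6 holds. The grouping rule gives $s_{g(r)}\ge F_r-w-13\sigma(t)$ for every $r$. After Step 4, $U(\rho,g(r))=-s_{g(r)}$. For $b\in\mathcal A_r$, Lemma 2 therefore gives

$$U(b,g(r))\le u_b-s_{g(r)}\le t+w+31\sigma(t)\le\epsilon+64w.$$

Step 5 thus queries further labels with probability at most $1/N$. Its expected cost is at most one.

**Cost of Steps 1 and 3.** Every price is at most $1/\tau$. Lemma 3 gives

$$\mathbb E\,\mathrm{LP}_t\le\frac{2\bar H+\epsilon+\lambda D}{\tau}\le\frac{4(1+\lambda)^2\bar H}\tau.$$

By Lemma 5, these steps cost at most $36(1+\lambda)^2\bar H/\tau+1$.

**Cost of Step 4.** Since $F_r\le D$, there are at most $D/w$ nonzero groups. Every prediction is wrong with probability at least $\tau$, so $\bar C_{ai}\ge\tau$ whenever $a$ and $\rho$ disagree on $i$. Each output $a_r$ therefore has at most

$$m_{a_r}/\tau\le(2\epsilon+58w)/\tau$$

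unread disagreements with $\rho$. Step 4 costs at most $232(1+\lambda)^2\bar H/\tau$.

Adding Step 5 and the effect of clipping gives a total of at most $268(1+\lambda)^2\bar H/\tau+3$, which is within the claimed bound. The policy solves polynomially many linear programs of polynomial size. ∎

### B.4 Proof of Theorem 8

Write $\mathrm{OPT}=\mathrm{OPT}_\epsilon$ and $\sigma=\sigma(\epsilon)$. If the initial test fails, then $\mathrm{OPT}\ge1$. We first show that

$$\mathrm{OPT}\le\epsilon\quad\Longrightarrow\quad B^*\le2\,\mathrm{OPT}.\tag{11}$$

An optimal policy makes at most $2\,\mathrm{OPT}\le2\epsilon$ queries with probability at least $1/2$. For each pair $(a,b)$, sum $C_{ab,i}-\mathbb EC_{ab,i}$ over its first $2\epsilon$ queries, adding zeros after it stops. This is a martingale whose increments lie in conditional intervals of length two.

By the Azuma–Hoeffding inequality, the sum exceeds $4\sqrt{\epsilon\Lambda}$ with probability at most $e^{-4\Lambda}$. Since $M^2e^{-4\Lambda}<1/2$, some run makes at most $2\,\mathrm{OPT}$ queries and has no such deviation for any pair. Its output and query indicator are feasible in (4). This proves (11).

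**Case $B^*\le2\epsilon$.** We have $B^*\le2\,\mathrm{OPT}$, by (11) if $\mathrm{OPT}\le\epsilon$ and directly otherwise. The sampled evidence against each rival has mean at most $4\epsilon$. By (5), except with probability $1/(2N)$, all rivals satisfy

$$U(b,a)\le\epsilon+8\sqrt{\epsilon\Lambda}+2\Lambda+1\le\epsilon+8\sigma.$$

The expected cost is at most $2\,\mathrm{OPT}+1$.

**Case $B^*>2\epsilon$.** Now (11) gives $\epsilon<\mathrm{OPT}$. By Lemmas 4 and 5, Steps 1 and 3 cost at most $54\,\mathrm{OPT}+1$. Step 4 costs at most $D\le6\,\mathrm{OPT}$.

On the event of Lemma 6, $U(b,a_1)\le u_b-s_{a_1}\le\epsilon+31\sigma$ for every $b$. Step 5 and clipping therefore add at most two labels in expectation. The total is at most $63\,\mathrm{OPT}$. ∎

## C Proof of Theorem 9

Symbols introduced in this appendix and the next are local to each.

### C.1 The Starting Problem

We use the hardness of depth-three minimum monotone satisfying assignment (Dinur & Safra, 2004), stated in set language. An instance of size $n$ lists $R$ groups of sets and an integer $h\le n$. One set must be chosen from each group. For fixed $\delta\in(0,1)$ and $L=2^{(\log_2n)^{1-\delta/2}}$, it is NP-hard to distinguish two cases:

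- some choice has a union of size at most $h$;
- every choice has a union of size greater than $Lh$.

Discard sets larger than $h$, rejecting if a group becomes empty. Pad the others to size $h$ using one common pool of $h$ new elements. The first case now has a union of size at most $2h$, and the second case is preserved.

### C.2 Construction

Let $Z=20n^c$ for a large integer constant $c=c(\delta)$, and let $W=3RZ$. Give each element a block of $W$ items. Add a *ladder* of $RZ$ further items.

Each set in group $r$ becomes a candidate of cost $r$. Its *body* consists of the $h$ blocks of its elements. At each cost, also add $\lfloor LhW/2\rfloor+2$ *decoys*, each with a body of $h$ fresh blocks. A candidate of cost $r$ predicts one exactly on its body and the first $rZ$ ladder items. Region $r$ contains the candidates of cost at most $r$.

Up to a term common to all candidates, a score is the sum of the signs $2y_i-1$ where that candidate predicts one. Let $\nu$ be the mean sign.

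- For (a), all labels are one. Thus $\nu=1$, and we set $\zeta=0$.
- For (b), $\nu=1/2$, and we set $\zeta=Z/20$.

In both cases, put $\epsilon=(1-\nu)hW+\zeta$.

We have $MN\le n^{O(1)}Z^3$, with an exponent independent of $c$, and $\epsilon\le3n^2Z$. For large $c$ and $n$, the permitted slack in either part is therefore at most $Z/4$. The permitted cost factor is at most $L/100$.

Call the labels *typical* if both conditions below hold.

- Every block contains at least $2W/3$ ones.
- Every body, and every ladder interval between multiples of $Z$, has a signed sum within $\zeta$ of its mean.

The labels in (a) are typical. In (b), the sums have at most $3n^2Z$ terms. Hoeffding's inequality and a union bound show that the labels are typical with probability $1-o(1/N)$.

### C.3 A Small Union Gives a Small Certificate

Query the ladder and the bodies of the chosen sets, using at most $3hW$ labels. For typical labels, each chosen body has signed sum at least $\nu hW-\zeta$. Any rival's body has sum at most $hW$ under every completion. A shorter ladder prefix has no larger sum.

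The chosen map is therefore certified at tolerance $\epsilon$. Querying everything on atypical labels gives $\mathrm{OPT}_\epsilon\le4hW$.

### C.4 A Small Certificate Gives a Small Union

Suppose typical labels admit an $(\epsilon+Z/4)$-certificate with at most $LhW/2$ labels. Let $a$ be its output at cap $r$, with cost $r'\le r$. Some decoy $b\ne a$ of cost $r$ has an entirely unread body. Let $u$ count the unread items of $a$'s body whose true label is one.

Complete $b$'s body with ones and the unread part of $a$'s body with zeros. Keep all other labels at their true values. Under this completion,

$$S_b-S_a\ge\epsilon-2\zeta+2u+\sum_{\text{ladder positions }r'Z<i\le rZ}(2y_i-1).$$

If $r'<r$, the right side is at least $\epsilon+Z/2-3\zeta>\epsilon+Z/4$. Hence $r'=r$, and it follows that $u<Z/2$. At least $2W/3-Z/2\ge W/2$ items have therefore been read in every block of every output body.

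The outputs consequently use at most $Lh$ blocks in total. Replace each decoy output by an arbitrary set from its group. This removes $h$ private blocks and adds at most $h$ blocks. We obtain a choice whose union has size at most $Lh$.

In the second case of the starting problem, every $(\epsilon+Z/4)$-certificate on typical labels thus has more than $LhW/2$ labels. In the first case, the assumed algorithm uses at most $4LhW/100$ labels in expectation. Comparing its label count with $LhW/2$ distinguishes the cases. The test is deterministic in (a). In (b), it has bounded error by Markov's inequality. ∎

## D Proof of Theorem 10

### D.1 The Starting Graph and Parameters

Dinur's (2007) PCP theorem maps a 3CNF with $m$ clauses, in polynomial time, to one with $m\le n\le m\,\mathrm{polylog}\,m$ clauses. Satisfiability is preserved. If the input is unsatisfiable, every assignment violates at least an $\eta$ fraction of the new clauses, for an absolute constant $\eta\in(0,1)$.

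Form the standard graph on the $3n$ literal occurrences, joining occurrences that share a clause or contradict each other. In the YES case it has an independent set of size $n$. In the NO case, every independent set has size at most $(1-\eta)n$.

Set

$$\gamma=\delta/100,\qquad t=\lfloor n^{1-\gamma}\rfloor,\qquad\beta=t/n,\qquad b=\lfloor\beta^3n\rfloor,\qquad\Delta=\eta^3/96,$$

$$\theta=\frac{\Delta\beta^2n}{128},\qquad\kappa=\binom nb,\qquad K=\binom{3n}b,\qquad L=e^{\Delta\beta b/100},\qquad\phi=e^{-n^{1/3}}.$$

Throughout, $n$ is sufficiently large. Then $\ln K=o(\theta)$ and $L\kappa\le K$. Shannon entropy, denoted $\mathsf H$, uses natural logarithms.

### D.2 Few Independent Sets Overlap a Small Family

**Lemma 11 (Entropy loss).** *In the NO case, let $Z$ be a random independent set of fixed size $t'\in[t/2,t]$. Let $X$ be a uniform element of $Z$. Put $\beta'=t'/n$ and $x=\mathsf H(X)-\ln n$. Then*

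$$\mathsf H(Z)\le\ln\binom n{t'}+t'(1+\beta'/2)x-\Delta\beta't'/4.$$

*The same bound holds with both entropies conditioned on another random variable.*

*Proof.* Put $a_v=\Pr[v\in Z]/\beta'$. Then $\sum_va_v=n$ and $nx=-\sum_va_v\ln a_v$.

Take a maximal matching among the vertices with $a_v\ge1/2$. Partition all vertices into its edges and singletons. Write $a(P)$ for the sum of $a_v$ over a part $P$. We claim that

$$\sum_Pa(P)^2-n+nx=\sum_va_v(a_v-1-\ln a_v)+2\sum_{uv\text{ matched}}a_ua_v\ \ge\ \Delta n.\tag{12}$$

All summands on the right of the equality are nonnegative. If the matching has at least $\eta n/8$ edges, the last term is at least $\eta n/16$.

Otherwise, at most $(1-3\eta/4)n$ vertices have $a_v\ge1/2$, because the unmatched ones are independent. Vertices with $a_v\in[1/2,1+\eta/4]$ then carry total weight at most $(1-\eta/2)n$. Every other vertex of positive weight has $a_v-1-\ln a_v\ge\eta^2/48$. These vertices contribute at least $\eta^3n/96$, which proves (12).

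The set $Z$ contains at most one vertex of each part. Subadditivity of entropy and the inequality $-(1-p)\ln(1-p)\le p-p^2/2$ give

$$\mathsf H(Z)\le t'\ln(e/\beta')+t'x-\frac{\beta'^2}2\sum_Pa(P)^2.$$

Substitute (12) and use

$$\ln\binom n{t'}=t'\ln(e/\beta')-\beta't'/2+O(\beta'^2t'+\ln n).$$

The error is $o(\beta't')$, which proves the bound. It is affine in $x$, so averaging gives the conditional version. ∎

**Lemma 12 (Sparse overlaps).** *In the NO case, let $T$ be a family of at most $L\kappa$ vertex sets of size $b$. Fewer than $e^{-\theta}\binom nt$ independent $t$-sets have at least a $\phi$ fraction of their $b$-subsets in $T$.*

*Proof.* Suppose otherwise, and choose $Z$ uniformly among those independent sets. Choose $B$ uniformly among the members of $T$ contained in $Z$. Order its elements uniformly as $Y_1,\dots,Y_b$.

For $0\le j<b$, let $Z_j=Z\setminus\{Y_1,\dots,Y_j\}$, and let $X_j$ be a uniform element of $Z_j$. Given $B$, its ordering is independent of $Z$. Hence

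$$\mathsf H(Z_j\mid Y_{\le j})\ge\mathsf H(Z\mid B)\ge\mathsf H(Z)-\ln K\ge\ln\binom n{t-j}-2\theta.$$

Apply Lemma 11 with $t'=t-j$. Since $\Delta\beta't'/4\ge8\theta$, we obtain

$$\mathsf H(X_j\mid Y_{\le j})\ge\ln n+\Delta\beta/16.\tag{13}$$

Next put $d_j=\ln(t-j)-\mathsf H(Y_{j+1}\mid Z,Y_{\le j})$. This is the average relative entropy between the laws of $Y_{j+1}$ and $X_j$ given $(Z,Y_{\le j})$. The chain rule gives

$$\sum_jd_j\le\ln(1/\phi)=n^{1/3}.$$

By Pinsker's inequality, these variables can be coupled to differ with probability $p_j\le\sqrt{d_j/2}$. The average of the $p_j$ is at most $n^{-1/4}$. Fano's inequality and concavity of binary entropy now give

$$\sum_j\bigl[\mathsf H(X_j\mid Y_{\le j})-\mathsf H(Y_{j+1}\mid Y_{\le j})\bigr]\le\sum_j\mathsf H(X_j\mid Y_{j+1})=O(bn^{-1/4}\ln n)=o(\beta b).$$

Summing (13) yields

$$\ln(|T|\,b!)\ge\mathsf H(Y_1,\dots,Y_b)\ge b\ln n+\Delta\beta b/20.$$

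Since $n^b/b!\ge\kappa$, this contradicts $|T|\le L\kappa$. ∎

### D.3 Construction

The instance will have $M=N=2(3n)^t$. This fixes $\epsilon$ and gives $\Lambda=n^{1-\gamma+o(1)}$. Set

$$\ell=\bigl\lfloor(\sqrt{\epsilon\theta}+\theta)/8\bigr\rfloor,\qquad k=\epsilon+\ell,\qquad q=\lfloor L\kappa\rfloor.$$

Before rounding $\ell$, and with $u=\sqrt{\epsilon/\theta}$, the ratio $\ell^2/k$ equals $\theta(1+u)^2/(64u^2+8+8u)$. Therefore

$$\theta/80\le\ell^2/k\le\theta/4.\tag{14}$$

We have $\ln L=\Theta(n^{1-4\gamma})$, whereas $\Lambda^{1-\delta}\le n^{1-\delta}$. Thus both $k$ and the permitted cost factor are $L^{o(1)}$. Since $\Lambda/\theta=n^{\gamma+o(1)}$, the permitted slack $\sigma(\epsilon)/\Lambda^\delta$ is at most $\ell/2$.

Build the instance as follows.

1. Create an item $(B,j)$ for every vertex set $B$ of size $b$ and every $j\in\{1,\dots,k\}$.
2. Keep each independent $t$-set $z$ independently with probability $e^\theta/\binom nt$.
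3. For each kept $z$, independently choose uniform $b$-subsets $B_{z,1},\dots,B_{z,k}$ of $z$. Create a candidate with *body* $\{(B_{z,j},j):1\le j\le k\}$.
4. Add $q+2$ decoy candidates, each with a body of $k$ fresh items.

Each candidate predicts one exactly on its body. Pad to the stated size with duplicate candidates and items on which all candidates agree, and identify duplicates below. Rounding the sampling probabilities to polynomially many bits has a negligible effect.

Labels are uniform. A candidate's *lead* is the sum of $2y_i-1$ over its body. Score differences equal differences of leads.

### D.4 The YES Case

Let $I$ be an independent set of size $n$. Query the $k\kappa$ items $(B,j)$ with $B\subseteq I$. Any kept $z\subseteq I$ with lead at least $\ell$ is then certified at tolerance $k-\ell=\epsilon$, because no lead can exceed $k$. If there is no such $z$, query everything.

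To bound the probability of this last event, draw the labels before the candidates. For each $t$-set $z\subseteq I$ and each $j$, consider the fraction of ones among the items $(B,j)$ with $B\subseteq z$. There are $\binom tb\ge2^b\ge L$ such items. By Hoeffding's inequality, all these fractions lie within $1/(2k)$ of $1/2$, except with probability $o(1/N)$.

Fix such labels. A newly sampled body has any specified label pattern with probability at least $2^{-k}(1-1/k)^k\ge2^{-k}/4$. The standard type bound gives

$$2^{-k}\binom k{\lceil(k+\ell)/2\rceil}\ge\frac{e^{-(\ell+1)^2/k}}{k+1}.$$

By (14) and $\ln k=o(\theta)$, the body has lead at least $\ell$ with probability at least $e^{-\theta/2}$.

Each of the $\binom nt$ sets $z\subseteq I$ is therefore kept and has such a lead with probability at least $e^{\theta/2}/\binom nt$, independently. None does so with probability at most $\exp(-e^{\theta/2})=o(1/N)$.

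Averaged over the construction, $\mathrm{OPT}_\epsilon\le k\kappa+1$. The assumed policy thus has expected cost $L^{o(1)}\kappa$. By Markov's inequality, it stops within $q$ queries with probability $1-o(1)$.

### D.5 The NO Case

Put $k_0=\lceil\beta^3k\rceil$. We first show that the construction has the following property with probability $1-o(1)$.

> For every family $T$ of at most $q$ sets of size $b$, fewer than $K$ kept sets $z$ have $B_{z,j}\in T$ for at least $k_0$ indices $j$.

Fix $T$. The count is a sum of independent indicators. The sets counted by Lemma 12 contribute less than one to its mean. Each remaining set contributes at most

$$\binom k{k_0}\phi^{k_0}\le(e\phi/\beta^3)^{k_0}\le e^{-n^{1.2}},$$

because $k_0=\Omega(n^{1-5\gamma})$. There are at most $(3n)^t$ such sets, so the total mean is at most two. The count reaches $K$ with probability at most $2^K/K!$. A union bound over at most $2^K$ families proves the property.

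Fix a construction with this property, and run the policy for at most $q$ queries. Call a candidate *reached* if at least $k_0$ of its body items are read. At most $K+q+2\le3K$ candidates are reached in any run.

Suppose the policy stops and certifies $a$ at tolerance $\epsilon+\ell/2$. Some decoy other than $a$ is untouched. Complete that decoy's body with ones and the unread part of $a$'s body with zeros. The certificate implies

$$\text{(observed lead of }a)-\text{(number of unread items in its body)}\ge\ell/2.$$

Thus $a$ has true lead at least $\ell/2$. More than half of its body has been read, so it is reached.

For each fixed candidate, list its body signs in the order read, followed by its unread signs. These are independent uniform signs. We bound the first $k_0$ signs and the remaining signs separately.

By Hoeffding's inequality and (14), the first $k_0$ sum to at least $\ell/4$ with probability at most

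$$\exp\bigl(-\ell^2/(32k_0)\bigr)\le\exp\bigl(-\theta/(5120\beta^3)\bigr)=o(1/M).$$

With probability $1-o(1)$, this happens for no candidate.

At the moment a candidate is reached, its remaining signs are still independent and uniform. They sum to at least $\ell/4$ with conditional probability at most $e^{-\ell^2/(32k)}\le e^{-\theta/2560}$. The expected number of reached candidates for which this happens is at most

$$3Ke^{-\theta/2560}=o(1).$$

Hence, with probability $1-o(1)$, no reached candidate has lead at least $\ell/2$. The policy stops within $q$ queries with probability $o(1)$.

### D.6 Completing the Reduction

Construct the instance, sample its labels and simulate the policy. Accept if it stops within $q$ queries. By Sections D.4 and D.5, this decides the original formula with bounded error. The running time is

$$(MN)^{O(1)}=\exp\bigl(n^{1-\gamma+o(1)}\bigr)=O\bigl(2^{m^{1-\gamma/2}}\bigr),$$

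which contradicts randomized Almost-ETH. ∎
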